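# A converse passivity theorem for multiports with switched first-order loads

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterise the multiport sources that remain asymptotically stable when finitely many passive RL and RC loads of arbitrary values are connected at rest and disconnected at arbitrary instants, each port always keeping an RC load. For a linear time-invariant source whose admittance, port capacitors apart, is proper, stable and irreducible, this happens if and only if the admittance is positive-real after a constant diagonal scaling. One LMI, and the quadratic multiple Lyapunov function it produces, are therefore exact for this problem. The condition remains necessary under any prescribed dwell time: if it fails, at most $2m+1$ loads on each of the $m$ ports, chosen according to the dwell time, produce exponential growth. For switched and nonlinear Lipschitz sources with exponentially fading memory we prove a corresponding equivalence, under arbitrary switching, with a weighted passivity property.

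## I. Introduction

Stability tests for switched systems normally start from a list of modes. In a distributed power system this list is not available when the source is designed. Loads are added during its lifetime, are connected and disconnected at will, and change the order of the dynamics.

Mayo-Maldonado, Rapisarda and Rocha [1] introduced *switched linear differential systems* (SLDS) with this situation in mind. Each mode keeps its own state space, and *gluing conditions* relate the two sides of a switching instant. They derived LMIs for quadratic multiple Lyapunov functions (MLFs) and applied them to a converter with a growing set of RL and RC loads. They also showed that positive-realness yields an MLF for a class of two-mode systems. The theory is developed further in [2], [3].

These conditions are only sufficient, and a stable switched system need not have a quadratic Lyapunov function [4]. The design question behind the converter example thus remains: *which sources are stable whatever passive loads are attached to them, and whenever these are switched?*

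Two answers suggest themselves. If the source is passive when the powers at its ports are given constant positive weights, stability follows from an energy balance. If the loads are never switched, the weights may depend on the frequency. This freedom underlies Llewellyn's criterion for two-ports [5], and frequency-dependent multipliers are also the basis of recent plug-and-play certificates for AC grids [6], [7]. One might expect the exact condition to lie between the two answers, and to approach the second as switching becomes rare.

In this paper we prove that the first answer is exact, however rare the switching. Consider a linear time-invariant source with proper, stable and irreducible admittance $Y$, together with its port capacitors. It is stable with every bank of switched RL and RC loads if and only if $DY$ is positive-real for a constant diagonal $D>0$, and no dwell time fixed independently of the loads weakens this requirement (Theorem 2). The damping it demands can exceed by any factor the damping that makes all modes stable. For sources that are themselves switched or nonlinear, with Lipschitz equations and exponentially fading memory, we obtain an exact condition under arbitrary switching (Theorem 1). That condition remains necessary when the time constant of the RL loads is prescribed.

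The proofs rest on a circuit construction. If capacitors are exchanged at zero voltage and inductors at zero current, a bank keeps its energy while changing the amplitude, frequency and phase of its voltage. A large bank imposes this voltage on the source, and can spend at one frequency what it has collected at another. We show that whenever every port gains energy over such a cycle, lossy loads can be tuned to sustain an exact periodic motion, or an exponentially growing one in the linear case.

The results closest to ours are those of Megretski and Treil [8] and of Shamma [9]. They proved that constant scalings are necessary when each channel may be closed by an arbitrary time-varying or nonlinear operator of bounded gain. The separation step in our proofs is theirs. Converse passivity theorems for unstructured passive environments are due to Colgate and Hogan [10] and to Khong and van der Schaft [11]. Poolla and Tikku [12] showed that frequency-dependent scalings are exact for perturbations with an arbitrarily small rate of variation; Theorem 2 shows that rare switching behaves differently. Switching at zero voltage or current and resonant voltage inversion are familiar in power electronics [13], [14], as is the routing of stored energy in port-based control [15]. Our contribution is that finitely many fixed, lossy, first-order loads, each starting from rest, are enough to force the passivity condition.

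Section II defines sources, loads and gluing conditions. Section III contains the general converse theorem. Section IV treats time-invariant sources and slow switching, and answers a question of [1] on positive-real completions. Background material is collected in Appendix I and the proofs in Appendix II.

## II. Sources with Switched Loads

### A. Basic definitions

All switching signals are piecewise constant and right-continuous, with finitely many switching instants in a bounded interval.

**Definition 1.** A *source* with $m$ ports consists of capacitances $c_1,\dots,c_m\ge0$ and of finitely many modes $q$, with equations

$$\tfrac{d}{dt}x=f_q(x,v),\qquad y=h_q(x,v),\qquad x\in\mathbb R^{n_q},\quad v,y\in\mathbb R^m. \tag{1}$$

At a change of mode the state is re-initialised by a linear map, $x(t^+)=\Lambda_{q\to q'}x(t^-)$. The voltage at port $k$ is $v_k$, and the current entering it is $c_k\frac{d}{dt}v_k+y_k$.

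The maps $f_q,h_q$ are globally Lipschitz and vanish at the origin. We also require *fading memory*: there are $\kappa,\alpha>0$ such that any two solutions with the same signal $q(\cdot)$ and piecewise continuous voltages satisfy

$$|x(t)-\tilde x(t)|\le\kappa e^{-\alpha t}|x(0)-\tilde x(0)|+\kappa\int_0^te^{-\alpha(t-\sigma)}|v(\sigma)-\tilde v(\sigma)|\,d\sigma. \tag{2}$$

The source is *linear* if all $f_q,h_q$ are linear.

For a linear source, (2) says that the source with short-circuited ports is exponentially stable, uniformly in its switching signal.

**Definition 2.** An *RC load* on port $k$ draws the current $C\frac{d}{dt}v_k+Gv_k$. An *RL load* draws a current $i$ with $L\frac{d}{dt}i+Ri=v_k$. All of $C,G,L,R$ are positive constants. A *bank* $\mathcal B$ assigns a finite set of loads to each port, including an RC load. A *configuration* is a choice of connected loads with at least one RC load on every port.

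In a given configuration, let $C_k$ be $c_k$ plus the connected capacitances on port $k$. Let $G_k$ be the sum of the connected conductances, and $\mathcal L_k$ the set of connected RL loads.

**Definition 3.** The modes of the *loaded system* $\Sigma(\mathcal B)$ are the pairs formed by a source mode and a configuration. Their equations are (1) and

$$C_k\tfrac{d}{dt}v_k=-G_kv_k-\sum_{\ell\in\mathcal L_k}i_\ell-y_k,\qquad L_\ell\tfrac{d}{dt}i_\ell=-R_\ell i_\ell+v_k\quad(\ell\in\mathcal L_k). \tag{3}$$

The gluing conditions are those of the source, together with the following.

1. An RL load that stays connected keeps its current, and a newly connected one starts with zero current.
2. Capacitors are connected uncharged, and charge is conserved:
$$C_k(t^+)v_k(t^+)=C_k^0\,v_k(t^-),$$
where $C_k^0$ is $c_k$ plus the capacitances that stay connected.

The state of $\Sigma(\mathcal B)$ is $w=\operatorname{col}(x,v,(i_\ell))$, and its dimension depends on the mode. We call $\Sigma(\mathcal B)$ *asymptotically stable* if $w(t)\to0$ for every initial state and every switching signal. For a linear source, $\Sigma(\mathcal B)$ is an SLDS presented through its re-initialisation maps, as in Section II-B of [1].

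**Example 1.** The boost converter of [1], with its input voltage set to zero, is a linear one-port source with modes $q\in\{0,1\}$:

$$L_1\tfrac{d}{dt}x=-R_{L_1}x-qv,\qquad y=v/R_o-qx.$$

Its output capacitor is $c_1$, and (2) holds because $R_{L_1}>0$. Our first gluing condition is the one used in [1] for the RL load of this converter. The second is the rule used in the first circuit example of [1]. □

### B. Well-posedness and energy balance

Since $C_k>0$, the gluing conditions determine $w(t^+)$ from $w(t^-)$. Every initial state and switching signal therefore define a unique trajectory on $[0,\infty)$. The energy stored at port $k$ is

$$E_k:=\tfrac12C_kv_k^2+\tfrac12\sum_{\ell\in\mathcal L_k}L_\ell i_\ell^2.$$

It does not increase at a switching instant, because $C_k^0\le\min\{C_k(t^-),C_k(t^+)\}$. Hence, for $t_0\le t_1$,

$$E_k(t_1)+\int_{t_0}^{t_1}\Big(G_kv_k^2+\sum_{\ell\in\mathcal L_k}R_\ell i_\ell^2\Big)dt\le E_k(t_0)-\int_{t_0}^{t_1}v_ky_k\,dt. \tag{4}$$

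## III. Passivity and Stability under Switched Loads

An *experiment* is a solution of the source equations on some interval $[0,T]$, with $x(0)=0$, any source signal and any piecewise continuous voltage. It is an experiment *on* a set $S$ of ports if $v_k=0$ for $k\notin S$. Its *supplies* are the energies $p_k:=\int_0^Tv_ky_k\,dt$.

**Definition 4.** A source is *diagonally passive* if there are $d_1,\dots,d_m>0$ such that $\sum_kd_kp_k\ge0$ in every experiment.

It is *weakly diagonally passive* if for every nonempty set $S$ of ports there are $d_k\ge0$, $k\in S$, not all zero, such that $\sum_{k\in S}d_kp_k\ge0$ in every experiment on $S$.

The first property implies the second, and for $m=1$ both are ordinary passivity.

**Theorem 1.** *Consider a source as in Definition 1, and fix $\beta>0$. The following statements are equivalent.*

1. *$\Sigma(\mathcal B)$ is asymptotically stable for every bank $\mathcal B$.*
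2. *If $\mathcal B$ has at most one RL load per port, each with $R/L=\beta$, then no periodic switching signal gives $\Sigma(\mathcal B)$ a nonzero periodic trajectory.*
3. *The source is weakly diagonally passive.*

*If the source is linear and these statements fail, then some bank of the kind in statement 2 and some periodic signal produce an exponentially growing trajectory.*

*Proof:* See Appendix II.

For linear sources, the two notions in Definition 4 differ only when the ports are coupled in cascade. Call a linear source *irreducible* if there is no nonempty proper set $S$ of ports such that all $y_k$, $k\in S$, vanish in every experiment on the complement of $S$.

**Proposition 1.** *An irreducible linear source that is weakly diagonally passive is diagonally passive.*

*Proof:* See Appendix II.

The instability in Theorem 1 need not be visible in any mode, even for one port.

**Example 2.** Let $\beta=10$, and let $v\mapsto y$ have transfer function $Y(\xi)=(\xi+1)^2/(\xi+10)^2$. Suppose all RL loads have $R/L=10$. An eigenvalue $\lambda$ of a mode with $\operatorname{Re}\lambda\ge0$ and $\operatorname{Im}\lambda\ge0$ would satisfy

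$$\frac{(\lambda+1)^2}{\lambda+10}+(\lambda+10)(C_1\lambda+G_1)+\sum_{\ell\in\mathcal L_1}\frac1{L_\ell}=0.$$

This is impossible: the first two terms are nonzero with arguments in $[0,\pi)$, and the third is nonnegative. Thus all modes of all such banks are asymptotically stable.

However, $Y(3j)=(19+27j)^2/109^2$ has negative real part, so the source is not passive. By Theorem 1, one of these banks produces exponential growth under periodic switching. □

**Remark 1.** The proof allows any sufficiently small inductance for the RL load in statement 2. That load can therefore be replaced by parallel copies of one prescribed RL load, switched together. □

## IV. Positive-realness and Slow Switching

We now consider a source with a single linear mode,

$$\tfrac{d}{dt}x=Ax+Bv,\qquad y=Hx+Jv,\qquad Y(\xi):=J+H(\xi I-A)^{-1}B. \tag{5}$$

Fading memory means that $A$ is Hurwitz. Irreducibility means that no renumbering of the ports makes $Y$ block triangular.

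A signal has *dwell time* $\tau$ if any two of its switching instants, on the same port or on different ports, are at least $\tau$ apart. A *quadratic MLF* is a family of positive definite quadratic forms in the state, one for each mode. Its value must not increase along the modes or at switching instants, and must not be constant along any nonzero trajectory of a mode.

**Theorem 2.** *Let (5) be minimal and irreducible, with $A$ Hurwitz, and fix $\tau>0$. The following statements are equivalent.*

1. *$\Sigma(\mathcal B)$ is asymptotically stable for every bank $\mathcal B$.*
2. *For every bank with at most $m$ RC loads and $m+1$ RL loads per port, and every periodic signal with dwell time $\tau$, all trajectories are bounded.*
3. *$DY$ is positive-real for some constant diagonal matrix $D>0$.*
4. *There exist $K=K^\top>0$ and $D=\operatorname{diag}(d_1,\dots,d_m)>0$ such that*
$$\begin{bmatrix}A^\top K+KA&KB-H^\top D\\ B^\top K-DH&-DJ-J^\top D\end{bmatrix}\le0. \tag{6}$$
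5. *$\Sigma(\mathcal B)$ has a quadratic MLF for every bank $\mathcal B$.*

*If they hold, then*

$$Q(w):=\tfrac12x^\top Kx+\sum_kd_kE_k \tag{7}$$

*is an MLF for all banks at once. If they fail, some bank and signal as in statement 2 produce an exponentially growing trajectory.*

*Proof:* See Appendix II.

Thus, if each bank can be certified by some argument of its own, quadratic or not, then all banks are certified by one LMI whose size does not depend on the loads.

The next example measures the difference between this condition and the stability of the modes.

**Example 3.** For $g>0$ and $N\ge3$, let

$$Y(\xi)=\begin{bmatrix}g&\dfrac1{\xi+1}\\[2mm]\dfrac{\xi}{\xi+N}&g\end{bmatrix}.$$

In the closed right half-plane $|Y_{12}Y_{21}|\le1/(N+1)$, and the loads add admittances with nonnegative real part to the diagonal. Hence every mode of every bank is asymptotically stable if $g>(N+1)^{-1/2}$. In this range the frequency-dependent weights $d_1/d_2=|Y_{21}(j\omega)/Y_{12}(j\omega)|$ make $DY+Y^*D$ positive definite at every $\omega\ne0$.

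Constant weights must satisfy $d_1\le4g^2d_2$ at $\omega=0$ and $d_2\le4g^2d_1$ as $\omega\to\infty$. This forces $g\ge\frac12$. Conversely, $D=I$ works for $g\ge\frac12$, because

$$\big|Y_{12}(j\omega)+\overline{Y_{21}(j\omega)}\big|^2=\frac{(N+\omega^2)^2+4\omega^2}{(1+\omega^2)(N^2+\omega^2)}\le1.$$

The threshold under switching is therefore exactly $g=\frac12$, for every dwell time. The threshold without switching tends to zero as $N\to\infty$. □

**Remark 2.** The destabilising bank is chosen after $\tau$. This order cannot be reversed, since finitely many asymptotically stable linear modes are always stable under a sufficiently long dwell time [16]. For one given bank, (6) is only sufficient. □

A frequency-dependent multiplier also appears in [1]. There, a polynomial $M$ is a *strictly positive-real completion* of $R_2/R_1$ if $MR_2/R_1$ is stable and has positive real part on the imaginary axis. The last remark of Section IV of [1] asks whether a completion yields an MLF for the "standard" SLDS with modes $\ker R_1(\frac{d}{dt})$ and $\ker R_2(\frac{d}{dt})$. The answer is negative.

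**Example 4.** Let $R_1=(\xi+a)(\xi^2+2\xi+2)$ with $a>0$, and $R_2=\xi+2$. Then $M=\xi+a$ is a completion, since $\operatorname{Re}(MR_2/R_1)(j\omega)=4/(4+\omega^4)$.

The standard gluing conditions keep the scalar variable $w$ continuous, and start the first mode from $(w,\dot w,\ddot w)=(1,-2,4)\,w(t^-)$. For $a=0$ and $w(0)=1$ the solution is $1-2e^{-t}\sin t$, which exceeds $1$ at $t=3\pi/2$. By continuity the same holds for small $a>0$.

Alternate intervals of length $3\pi/2$ in the first mode with sufficiently short visits to the second. Each cycle multiplies $w$ by the same factor larger than one, so no MLF exists. □

## V. Conclusions

For sources with fading memory, stability with all banks of switched first-order loads is equivalent to a weighted passivity property. For irreducible linear time-invariant sources it is equivalent to positive-realness after a constant diagonal scaling. In that case neither non-quadratic Lyapunov functions nor a dwell time independent of the loads can admit any further source.

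Our destabilising banks use large capacitors with long time constants, and precisely timed switching. The exact condition when both kinds of load have bounded time constants remains open.

## Appendix I. Background Material

### A. Notation

The Euclidean norm is $|\cdot|$, the norm of $L^2(0,T)$ is $\|\cdot\|_T$, and $L^2$ means $L^2(0,\infty)$. The imaginary unit is $j$, and $^*$ denotes the conjugate transpose. A real vector is *negative* if all its entries are negative.

### B. An alternative

For any $\mathcal P\subset\mathbb R^m$, one of the following holds:

- there is a nonzero $d$ with nonnegative entries such that $d^\top p\ge0$ for all $p\in\mathcal P$;
- a combination of at most $m$ elements of $\mathcal P$, with positive coefficients, is negative.

Indeed, if the convex cone generated by $\mathcal P$ misses the open negative orthant, a separating hyperplane gives $d$. Otherwise, apply Carathéodory's theorem for cones.

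### C. Positive-realness

Let $Y$ be proper with all poles in the open left half-plane, and let $D>0$ be diagonal. Then $DY$ is *positive-real* if $DY(j\omega)+Y(j\omega)^*D\ge0$ for all real $\omega$. By the positive-real lemma [17], when (5) is minimal this holds if and only if (6) has a solution $K=K^\top>0$.

### D. Fading memory

By (2), Young's inequality and the Lipschitz property of $h_q$, there is a $\gamma$, independent of $T$ and of the source signal, such that

$$\|y-\tilde y\|_T\le\gamma\big(|x(0)-\tilde x(0)|+\|v-\tilde v\|_T\big). \tag{8}$$

If the source signal and the voltage are $T$-periodic, (2) shows that an iterate of the map $x(0)\mapsto x(T)$ is a contraction. Hence there is a unique $T$-periodic solution $(x^\circ,y^\circ)$, the *periodic response*. Letting the initial time in (2) tend to $-\infty$ gives

$$|x^\circ(t)-\tilde x^\circ(t)|\le\kappa\int_{-\infty}^te^{-\alpha(t-\sigma)}|v(\sigma)-\tilde v(\sigma)|\,d\sigma. \tag{9}$$

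In particular, $y^\circ$ depends continuously on $v$ in $L^2(0,T)$.

## Appendix II. Proofs

Both necessity proofs use the following idealised motions of a bank that is not attached to a source.

**Definition 5.** A *lossless cycle* of period $T$ consists of a finite stock of ideal capacitors and inductors, a $T$-periodic schedule, and a $T$-periodic voltage $\varphi$ and current $\psi$. At each time one capacitor, of capacitance $\Gamma(t)$, and at most one inductor, of inductance $\Theta(t)$, are in circuit. Between events,

$$\Gamma\dot\varphi=-\psi,\qquad\Theta\dot\psi=\varphi,$$

where the second equation is replaced by $\psi=0$ if no inductor is in circuit. Each period contains finitely many events, of three kinds:

- (a) an inductor is inserted or removed while $\psi=0$;
- (b) the capacitor is replaced by another while $\varphi=0$;
- (c) with no inductor in circuit, the capacitor is replaced by another and $\varphi(t^+)=\pm\sqrt{\Gamma(t^-)/\Gamma(t^+)}\,\varphi(t^-)$, with a prescribed sign.

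Both $\varphi$ and $\psi$ are continuous at events (a) and (b). At $t=0$ there is no event, no inductor is in circuit, and $\varphi(0)\ne0$.

The energy $e=\frac12\Gamma\varphi^2+\frac12\Theta\psi^2$ of a cycle is constant. We call events (c) *transfers*. They are not permitted by Definition 3, and will be implemented with an RL load.

**Lemma 1.** *Let $S$ be a nonempty set of ports, let $\beta>0$, and fix a $T$-periodic source signal. For $k\in S$ let $\varphi_k$ be the voltage of a lossless cycle of period $T$, and put $\varphi_k=0$ otherwise. Assume that no transfer coincides with another event or with a switch of the source. Suppose that the periodic response to $\varphi$ satisfies*

$$p_k:=\int_0^T\varphi_ky_k^\circ\,dt<0\qquad(k\in S).$$

*Then some bank and periodic signal produce a nonzero periodic trajectory. If the source is linear, some bank and periodic signal produce an exponentially growing trajectory.*

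*In both cases, port $k\in S$ has one RC load for each capacitor and one RL load for each inductor of its cycle. It has one further RL load, with $R/L=\beta$, if its cycle contains transfers. Every other port has a single RC load. If there are no transfers, the loads are switched exactly at the events of the cycles.*

**Proof.** Replacing $T$ by a multiple, assume $\kappa e^{-\alpha T}\le\frac12$.

Multiply the capacitances and the current of a cycle by a positive constant, and divide its inductances by that constant. This preserves its voltage and rescales its energy. We may therefore assume $2e_k<-p_k$ for $k\in S$.

Let $\theta=0$ for the first assertion and $\theta=1$ for the second. For small $\varepsilon>0$ put

$$\rho:=1+\theta\varepsilon,\qquad a_k:=\|\varphi_k\|_T^2,\qquad G_k^\circ:=-\frac{p_k+2\theta e_k}{a_k}>0.$$

We shall find a trajectory with $w(T)=\rho w(0)\ne0$, treating the conductances of the loads as unknowns.

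*Step 1: a large bank.* On port $k\in S$, replace each capacitor $\Gamma$ by an RC load of capacitance $\Gamma/\varepsilon-c_k$, which is positive for small $\varepsilon$. All these loads have the same conductance $G_k$. Replace each inductor $\Theta$ by an inductance $\varepsilon\Theta$, for the moment without resistance. On port $k\notin S$, connect permanently an RC load of capacitance $1/\varepsilon-c_k$ and conductance $1/\varepsilon$.

Switch according to the schedules. If $u_k$ denotes $\varepsilon$ times the inductor current, (3) becomes

$$\begin{aligned}\Gamma_k\dot v_k&=-u_k-\varepsilon(G_kv_k+y_k),\quad\Theta_k\dot u_k=v_k&&(k\in S),\\ \dot v_k&=-v_k-\varepsilon y_k&&(k\notin S),\end{aligned} \tag{10}$$

with $u_k=0$ when no inductor is connected. At an event (a), $u_k$ starts from zero or is discarded. At an event (b), charge conservation gives $\Gamma_k(t^+)v_k(t^+)=\varepsilon c_kv_k(t^-)$. At a transfer we provisionally apply rule (c) to $v_k$.

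Fix $v_k(0)=\varphi_k(0)$ for $k\in S$, and write $z=(v_k)_{k\notin S}$. Let $\zeta=(x(0),z(0),(G_k)_{k\in S})$ range over the compact convex set

$$\mathcal Z:\qquad|x(0)-x^\circ(0)|\le\delta,\qquad|z(0)|\le\delta^2,\qquad|G_k-G_k^\circ|\le\tfrac12G_k^\circ,$$

where $\delta>0$ is chosen below.

*Step 2: the energy gained in one period.* Equations (10) and their jump rules also make sense for $\varepsilon=0$. In that case $(v_k,u_k)=(\varphi_k,\psi_k)$ for $k\in S$, and $z(t)=e^{-t}z(0)$. Denote the corresponding source variables by $x^0,y^0$.

The equations are Lipschitz, and the finitely many jump maps are linear in the state and affine in $\varepsilon$. By Gronwall's inequality, the solution for $\varepsilon>0$ differs from that for $\varepsilon=0$ by $O(\varepsilon)$, uniformly on $[0,T]\times\mathcal Z$.

For $k\in S$, the quantity $\frac12\Gamma_kv_k^2+\frac12\Theta_ku_k^2$ has derivative $-\varepsilon(G_kv_k^2+v_ky_k)$ between events. It is preserved by transfers. At an event (a) or (b), the variable affected is $O(\varepsilon)$ on both sides of the event, so the jump is $O(\varepsilon^2)$. Since no inductor is connected at $0$ or $T$,

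$$\tfrac12\Gamma_k(0)v_k(T)^2=e_k-\varepsilon\Big(G_ka_k+\int_0^T\varphi_ky_k^0\,dt\Big)+O(\varepsilon^2). \tag{11}$$

*Step 3: a self-map of $\mathcal Z$.* Define the continuous map

$$F_\varepsilon(\zeta):=\left(\frac{x(T)}\rho,\ \frac{z(T)}\rho,\ \Big(G_k+\frac{\frac12\Gamma_k(0)v_k(T)^2-\rho^2e_k}{\varepsilon a_k}\Big)_{k\in S}\right). \tag{12}$$

By (11), as $\varepsilon\to0$ it converges uniformly on $\mathcal Z$ to

$$F_0(\zeta)=\left(x^0(T),\ e^{-T}z(0),\ \Big(-\frac1{a_k}\Big(\int_0^T\varphi_ky_k^0\,dt+2\theta e_k\Big)\Big)_{k\in S}\right).$$

By (2), $|x^0(T)-x^\circ(0)|\le\delta/2+\kappa\delta^2$. By (8), the last components of $F_0$ equal $G_k^\circ+O(\delta)$. Fix $\delta$ so small that $F_0$ maps $\mathcal Z$ into its interior. Then fix $\varepsilon>0$ so small that

$$F_\varepsilon(\mathcal Z)\subset\operatorname{int}\mathcal Z,\qquad v_k(T)\varphi_k(0)>0\quad(\zeta\in\mathcal Z,\ k\in S). \tag{13}$$

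By compactness, (13) survives any sufficiently small uniform perturbation of the map $\zeta\mapsto(x(T),v(T))$.

*Step 4: admissible loads.* Give the inductors positive resistances, small enough to preserve (13).

It remains to implement the transfers. Consider one on port $k$ at time $t_0$, between the total capacitances $C^\pm=\Gamma_k(t_0^\pm)/\varepsilon$. At $t_0$ connect an RL load with inductance $L$ and resistance $\beta L$. After time $\frac\pi2\sqrt{LC^-}$ exchange the RC loads. Disconnect the RL load after a further time $\frac\pi2\sqrt{LC^+}$ if the prescribed sign is negative, or $\frac{3\pi}2\sqrt{LC^+}$ if it is positive.

In the time variable $\sigma=(t-t_0)/\sqrt L$, with $\eta=\sqrt L\,i$, the equations during this operation are

$$C^\pm\frac{dv_k}{d\sigma}=-\eta-\sqrt L\,(G_kv_k+y_k),\qquad\frac{d\eta}{d\sigma}=v_k-\sqrt L\,\beta\eta.$$

The derivatives of all other state variables carry a factor $\sqrt L$, and the $\sigma$-interval does not depend on $L$.

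For $L=0$, the first part takes $(v_k,\eta)$ from $(b,0)$ to $(0,\sqrt{C^-}\,b)$, for any $b$. The exchange leaves this state unchanged. The second part takes it to $(\pm\sqrt{C^-/C^+}\,b,0)$, with the prescribed sign.

By Gronwall's inequality, replacing all transfers in this way changes $(x(T),v(T))$ by $O(\sqrt L)$, uniformly on $\mathcal Z$. For every sufficiently small $L$, the operations overlap no other event and (13) still holds. One such load serves all transfers on a port.

*Step 5: the fixed point.* For each $\zeta\in\mathcal Z$ we now have a bank as in Definition 2, with a $T$-periodic signal that does not depend on $\zeta$. The map (12), computed for this circuit, is a continuous self-map of $\mathcal Z$. By Brouwer's theorem it has a fixed point.

At that point $x(T)=\rho x(0)$, $z(T)=\rho z(0)$, and $v_k(T)^2=\rho^2v_k(0)^2$ for $k\in S$. The sign condition in (13) gives $w(T)=\rho w(0)\ne0$. If $\theta=0$ the trajectory is periodic. If $\theta=1$ and the source is linear, then $w(nT)=\rho^nw(0)$ with $\rho>1$. ∎

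**Proof of Theorem 1.** The implication $1\Rightarrow2$ is immediate.

$3\Rightarrow1$. Take a trajectory of $\Sigma(\mathcal B)$, and let $S$ be the set of ports with $v_k\notin L^2$. Suppose that $S$ is nonempty, and take the weights $d_k$ given by Definition 4.

Let $\tilde v$ agree with $v$ on the ports in $S$ and vanish on the others. Let $\tilde y$ be the response to $\tilde v$ from rest, under the same source signal. By (8), $y-\tilde y\in L^2$. Moreover $\sum_{k\in S}d_k\int_0^Tv_k\tilde y_k\,dt\ge0$ for every $T$. If $g>0$ is the smallest conductance in the bank, (4) gives

$$g\sum_{k\in S}d_k\|v_k\|_T^2\le\sum_{k\in S}d_kE_k(0)+\sum_{k\in S}d_k\|v_k\|_T\,\|y_k-\tilde y_k\|_T.$$

Thus $\|v_k\|_T$ is bounded in $T$ whenever $d_k>0$, contradicting the definition of $S$. Hence $v\in L^2$.

Comparison with the zero solution in (8) and (2) now gives $y\in L^2$ and $x(t)\to0$. By (4) the load currents, extended by zero while disconnected, are in $L^2$. So $E_k$ is integrable and $\liminf_{t\to\infty}E_k(t)=0$. Since

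$$E_k(t_1)\le E_k(t_0)+\int_{t_0}^\infty|v_ky_k|\,dt\qquad(t_1\ge t_0),$$

it follows that $E_k(t)\to0$. The bank is finite, so $w(t)\to0$.

$2\Rightarrow3$. Suppose that Definition 4 fails for some set $S$. By Appendix I-B, a positive combination of the vectors $(p_k)_{k\in S}$ of finitely many experiments on $S$ is negative. The coefficients can be taken rational, and hence integer. Allowing repetitions, we obtain a finite list of experiments on $S$ whose supplies have a negative sum at each port of $S$.

Perform these experiments in succession, each preceded by a pause of length $t_0$ with $v=0$. Repeat the voltage and the source signal periodically. By (9), the periodic response has state $O(e^{-\alpha t_0})$ at the start of each experiment. By (8), its supplies over one period converge, as $t_0\to\infty$, to the sums of the supplies of the experiments. Fix $t_0$ so that they are negative for all $k\in S$.

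By Appendix I-D these inequalities persist when each $v_k$, $k\in S$, is replaced by a periodic step function $\varphi_k$ sufficiently close to it in $L^2$ over a period. Choose the step functions with nonzero values. Choose their jumps at instants distinct from one another, from $0$, and from the switches of the source.

Assign to each step, of height $b$, its own capacitor $\Gamma=b^{-2}$. Then $\varphi_k$ is the voltage of a lossless cycle with no inductors, all of whose events are transfers. Lemma 1 shows that statement 2 fails. It also proves the final assertion of the theorem. ∎

**Proof of Proposition 1.** Take the weights $d_k\ge0$ for the set of all ports, and suppose that $S=\{k:d_k>0\}$ is a proper subset. Let $(\tilde v,\tilde y)$ be an experiment on the complement of $S$. Let $(v,y)$ be an experiment on $S$ with the same signal and duration. By linearity,

$$\sum_{k\in S}d_k\int_0^Tv_k(y_k+\lambda\tilde y_k)\,dt\ge0\qquad\text{for all }\lambda\in\mathbb R.$$

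Hence $\sum_{k\in S}d_k\int_0^Tv_k\tilde y_k\,dt=0$. Choosing $v_k=\tilde y_k$ for $k\in S$ shows that these $\tilde y_k$ vanish, which contradicts irreducibility. ∎

**Proof of Theorem 2.** The equivalence $3\Leftrightarrow4$ is the positive-real lemma. The implications $1\Rightarrow2$ and $5\Rightarrow2$ are immediate.

$4\Rightarrow1$ and $4\Rightarrow5$. Inequality (6) gives $\frac{d}{dt}\frac12x^\top Kx\le v^\top Dy$. The source is therefore diagonally passive, and statement 1 follows from Theorem 1.

The function (7) is positive definite in every mode and does not increase at switching instants. Between them,

$$\tfrac{d}{dt}Q\le-\sum_kd_k\Big(G_kv_k^2+\sum_{\ell\in\mathcal L_k}R_\ell i_\ell^2\Big).$$

If $Q$ is constant along a trajectory of a mode, then $v$ and the load currents vanish. By (3), $Hx=0$, and observability gives $x=0$. Thus $Q$ is an MLF.

$2\Rightarrow3$. Assume that statement 3 fails. We construct an exponentially growing trajectory with a bank and signal as in statement 2.

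*Step 1: frequencies and amplitudes.* For $\omega>0$ and $V\in\mathbb C^m$, define $P(\omega,V)\in\mathbb R^m$ by

$$P_k(\omega,V):=\operatorname{Re}\big(\overline{V_k}\,(Y(j\omega)V)_k\big).$$

Suppose that a nonzero $d\ge0$ satisfies $d^\top P(\omega,V)\ge0$ for all $\omega$ and $V$. Put $D=\operatorname{diag}(d)$. By conjugation and continuity, $DY(j\omega)+Y(j\omega)^*D\ge0$ for all real $\omega$.

If $d_l=0$, the $l$-th diagonal entry of this matrix vanishes, and hence so does its $l$-th column. Thus $Y_{kl}=0$ whenever $d_k>0$ and $d_l=0$. Irreducibility forces $D>0$, which gives statement 3, contrary to our assumption.

By Appendix I-B there are therefore $r\le m$ frequencies $\omega_\nu>0$ and vectors $V^\nu$ such that

$$\sum_{\nu=1}^rP_k(\omega_\nu,V^\nu)<0\qquad(k=1,\dots,m). \tag{14}$$

The positive coefficients have been absorbed into the $V^\nu$. After a small perturbation, all entries $V_k^\nu$ are nonzero.

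*Step 2: slow lossless cycles.* Give port $k$ the capacitors and inductors

$$\Gamma_{k\nu}=|V_k^\nu|^{-2},\qquad\Theta_{k\nu}=\frac1{\omega_\nu^2\Gamma_{k\nu}}\qquad(\nu=1,\dots,r).$$

Add one inductor $\Theta_{k0}$, so large that $\frac\pi2\sqrt{\Theta_{k0}\Gamma_{k\nu}}\ge\tau$ for every $\nu$.

A period starts at $t=0$ and has $r$ stages. At the beginning of stage $\nu$, each port $k$ has only $\Gamma_{k\nu}$ in circuit, with the constant voltage $\varphi_k=|V_k^\nu|$. Call $t$ a *peak* of port $k$ if $V_k^\nu e^{j\omega_\nu t}$ is real and positive. Given $\Delta>0$, the stage proceeds as follows.

1. For $k=1,\dots,m$ in turn, wait for time $\tau$ and then until the next peak of port $k$, and insert $\Theta_{k\nu}$. From then on $\varphi_k(t)=\operatorname{Re}(V_k^\nu e^{j\omega_\nu t})$.
2. Wait for time $\Delta$.
3. For each $k$ in turn, wait for time $\tau$ and then until the next peak of port $k$, where the current is zero, and remove $\Theta_{k\nu}$.
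4. If $r>1$, do the following for each $k$ in turn. Wait for time $\tau$ and insert $\Theta_{k0}$. After a quarter of an oscillation the voltage is zero; replace $\Gamma_{k\nu}$ by $\Gamma_{k,\nu+1}$, with indices modulo $r$. After three quarters of the new oscillation the current is zero and the voltage is $|V_k^{\nu+1}|$; remove $\Theta_{k0}$.

After the last stage, wait for time $\tau$. Every port is now in its initial condition, and we repeat the motion periodically.

This defines lossless cycles with a common period $T$ and no transfers. Any two events are at least $\tau$ apart. Each port uses at most $m$ capacitors and $m+1$ inductors.

*Step 3: the supplies.* The voltages are bounded independently of $\Delta$, and by (9) so is the periodic response. The total time per period outside the $r$ waits of length $\Delta$ is also bounded independently of $\Delta$.

During the wait of stage $\nu$, starting at time $t_\nu$, the Hurwitz property of $A$ gives

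$$y^\circ(t)=\operatorname{Re}\big(Y(j\omega_\nu)V^\nu e^{j\omega_\nu t}\big)+O\big(e^{-\alpha(t-t_\nu)}\big),$$

uniformly in $\Delta$. Consequently

$$\int_0^T\varphi_ky_k^\circ\,dt=\frac\Delta2\sum_{\nu=1}^rP_k(\omega_\nu,V^\nu)+O(1)\qquad(\Delta\to\infty).$$

By (14), all these supplies are negative for large $\Delta$. Apply Lemma 1 with $S=\{1,\dots,m\}$. It gives a bank with at most $m$ RC loads and $m+1$ RL loads per port, a periodic signal with dwell time $\tau$, and an exponentially growing trajectory. Hence statement 2 fails, and the final assertion is proved as well. ∎

## References

[1] J. C. Mayo-Maldonado, P. Rapisarda and P. Rocha, "Stability of switched linear differential systems," arXiv:1303.0308, 2013.

[2] J. C. Mayo-Maldonado and P. Rapisarda, "On positive-realness and Lyapunov functions for switched linear differential systems," *IEEE Trans. Automat. Control*, vol. 61, 2016.

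[3] J. C. Mayo-Maldonado and P. Rapisarda, "Dissipative switched linear differential systems," *IEEE Trans. Automat. Control*, vol. 61, 2016.

[4] W. P. Dayawansa and C. F. Martin, "A converse Lyapunov theorem for a class of dynamical systems which undergo switching," *IEEE Trans. Automat. Control*, vol. 44, 1999.

[5] F. B. Llewellyn, "Some fundamental properties of transmission systems," *Proc. IRE*, vol. 40, 1952.

[6] A. Gorbunov, Y. Chen, P. Vorobev, J. Ma and G. Verbič, "Dynamic passivity multipliers for plug-and-play stability certificates of converter-dominated grids," arXiv:2602.09150, 2026.

[7] P. Vorobev, A. Gorbunov, Y. Chen, J. Bialek and B. Chaudhuri, "Plug-and-play stability certificates compliant with black-box models of devices," arXiv:2609.26510, 2026.

[8] A. Megretski and S. Treil, "Power distribution inequalities in optimization and robustness of uncertain systems," *J. Math. Systems Estim. Control*, vol. 3, 1993.

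[9] J. S. Shamma, "Robust stability with time-varying structured uncertainty," *IEEE Trans. Automat. Control*, vol. 39, 1994.

[10] J. E. Colgate and N. Hogan, "Robust control of dynamically interacting systems," *Int. J. Control*, vol. 48, 1988.

[11] S. Z. Khong and A. van der Schaft, "On the converse of the passivity and small-gain theorems for input–output maps," *Automatica*, vol. 97, 2018; arXiv:1707.00148.

[12] K. Poolla and A. Tikku, "Robust performance against time-varying structured perturbations," *IEEE Trans. Automat. Control*, vol. 40, 1995.

[13] K.-H. Liu and F. C. Lee, "Zero-voltage switching technique in DC/DC converters," *IEEE Trans. Power Electron.*, vol. 5, 1990.

[14] D. Guyomar, A. Badel, E. Lefeuvre and C. Richard, "Toward energy harvesting using active materials and conversion improvement by nonlinear processing," *IEEE Trans. Ultrason. Ferroelectr. Freq. Control*, vol. 52, 2005.

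[15] V. Duindam and S. Stramigioli, "Port-based asymptotic curve tracking for mechanical systems," *Eur. J. Control*, vol. 10, 2004.

[16] A. S. Morse, "Supervisory control of families of linear set-point controllers, Part I: Exact matching," *IEEE Trans. Automat. Control*, vol. 41, 1996.

[17] J. C. Willems, "Dissipative dynamical systems, Part II: Linear systems with quadratic supply rates," *Arch. Rational Mech. Anal.*, vol. 45, 1972.
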